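# Which Layers Need a Sparse Prior? A Phase Diagram for Variational Node Selection in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spike-and-slab priors select the nodes of a Bayesian neural network through one inclusion probability per layer. Existing theory recommends values for these probabilities but does not say which layers need them to be small. We study this question for ReLU networks of any fixed depth, with standard Gaussian slabs and with every hidden layer at least as wide as the sample size $n$. Suppose the prior expects $n^{\kappa_l}$ nodes in layer $l$, with an exponent below one in the last hidden layer. We show that the exact posterior is then always consistent. Apart from boundary cases, we determine all exponents for which the mean-field variational posterior is consistent for every continuous regression function. The answer depends on the order of the layers. If only one exponent exceeds one, the threshold is $n^2$ nodes in the first layer, while an interior layer has no threshold once there are four hidden layers. If all interior layers of such a network are equally large, the threshold is $n^{3/2}$. Three suitably placed sparse layers suffice at any depth.

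## 1 Introduction

Node selection starts from a network that is too large and lets the data remove what is not needed. Jantre, Bhattacharya and Maiti (2021) do this by placing a spike-and-slab prior on the incoming weights of each node and fitting a mean-field variational posterior. Their model, called SS-IG, lets the inclusion probability $\lambda_l$ vary with the layer. They prove contraction when every width is $o(n)$, with a choice of $\lambda_l$ under which the prior expects at most one node per layer.

It is natural to ask how much of this layer-wise tuning is needed. The likelihood can repay a Kullback–Leibler (KL) cost of order $n$, so a layer in which the prior expects far more than $n$ nodes cannot be pruned. One might therefore guess that every layer has a threshold at $n$ expected nodes.

The guess is wrong. A variational posterior can leave a layer almost at the prior and still pass the regression function through it. Whether it can do so depends on the sizes and positions of the other layers. We give a necessary and sufficient condition, assuming that the last hidden layer is sparse.

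**Related Work.** Contraction of variational posteriors is known for edge selection (Chérief-Abdellatif, 2020; Bai, Song and Cheng, 2020), node selection (Jantre et al., 2021, 2023), and tempered posteriors with rescaled heavy-tailed weights (Castillo and Egels, 2024). These results give sufficient conditions.

The closest negative result is due to Coker et al. (2022), following observations of Trippe and Turner (2018). They use a width-normalized Gaussian prior and an odd activation. With $L$ hidden layers of a common width much larger than $n^{L+1}$, they show that the mean-field predictive moments revert to those of the prior. They also show that this conclusion can fail for ReLU. We borrow their strategy of bounding the KL divergence by $O(n)$ and following the loss of dependence on the input through the layers. In our setting the norm of the input survives, and most of the work lies in deciding what that norm can carry.

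Zhang and Randrianarisoa (2026) find sharp transitions under tempering for one linear hidden layer at fixed $n$. Foong et al. (2020) show that deep mean-field networks can approximate arbitrary mean and variance functions when their KL cost is unrestricted. To our knowledge, no earlier work characterizes variational consistency of deep networks layer by layer.

**Detailed Contributions.**

1. We classify the layer-wise prior sizes for which the untempered SS-IG variational posterior is consistent. Dense layers, with $\lambda_l=1$, are included.
2. The negative half holds for every mean-field distribution within KL divergence $n\log n$ of the prior. It does not depend on finding a global optimum.
3. The exact posterior is consistent throughout the range considered, so every failure is caused by the variational approximation.

## 2 Nonparametric regression with a deep ReLU network

The observations are independent pairs
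$$Y_i=\eta_0(X_i)+e_i,\qquad X_i\sim U[0,1]^p,\qquad e_i\sim N(0,1),\qquad i=1,\dots,n,$$
with $e_i$ independent of $X_i$ and $\eta_0$ continuous. The dimension $p\ge2$ and the number $L\ge2$ of hidden layers are fixed.

Write $\|\cdot\|$ for the Euclidean norm, $\bar h=(1,h)$, and $\hat v=v/\|v\|$. The network is
$$h_0(x)=x,\qquad h_{lj}(x)=\big(w_{lj}^\top\bar h_{l-1}(x)\big)_+,\qquad \eta_\theta(x)=w_{L+1}^\top\bar h_L(x),$$
where $1\le l\le L$ and $1\le j\le k_l$. We index weights by the layer they enter, which shifts the index of Jantre et al. by one.

Let $P_\theta$ and $P_0$ be the laws of one observation under $\eta_\theta$ and $\eta_0$. Their squared Hellinger distance is
$$d_{\rm H}^2(P_0,P_\theta)=\int_{[0,1]^p}\ell\big(\eta_\theta(x)-\eta_0(x)\big)\,dx,\qquad \ell(y)=1-e^{-y^2/8}.\tag{1}$$
Put $\mathcal H_\varepsilon=\{\theta:d_{\rm H}(P_0,P_\theta)<\varepsilon\}$. Constants $c,C$ do not depend on $n$ and may change from line to line.

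## 3 Spike-and-slab node selection

**Prior:** Under the SS-IG prior $\Pi$, the nodes are independent, with
$$z_{lj}\sim{\rm Ber}(\lambda_l),\qquad w_{lj}\mid z_{lj}\sim(1-z_{lj})\delta_0+z_{lj}N(0,I).$$
The output weights are $N(0,I)$. The prior expects $K_l=k_l\lambda_l$ nodes in layer $l$.

**Posterior:** The exact posterior minimizes
$$\mathcal L(Q)=d_{\rm KL}(Q,\Pi)+\mathbb E_Q\log(P_0^n/P_\theta^n)$$
over all distributions $Q$ of $(\theta,z)$. Here $P_\theta^n$ and $P_0^n$ are the likelihoods. Up to a term free of $Q$, this is the negative evidence lower bound.

**Variational family:** Under $q\in\mathcal Q^{\rm MF}$, the nodes are independent, with
$$z_{lj}\sim{\rm Ber}(\gamma_{lj}),\qquad w_{lj}\mid z_{lj}\sim(1-z_{lj})\delta_0+z_{lj}N\big(\mu_{lj},{\rm diag}(\sigma_{lj}^2)\big).$$
The output node is always present.

**Variational posterior:** We let $\Pi^*\in\mathcal Q^{\rm MF}$ be any measurable choice satisfying
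$$\mathcal L(\Pi^*)\le\inf_{\mathcal Q^{\rm MF}}\mathcal L+b_n,$$
where $b_n=o(n)$ is a deterministic optimization tolerance.

## 4 Posterior consistency, layer by layer

We assume throughout that, for fixed real numbers $A,\kappa_1,\dots,\kappa_L$,
$$n\le k_l\le n^A,\qquad 0<\lambda_l\le1,\qquad K_l=n^{\kappa_l+o(1)},\qquad \kappa_L<1.\tag{2}$$
Call layer $l$ *light* if $\kappa_l<1$ and *heavy* if $\kappa_l>1$. The input layer $0$ and the output layer $L+1$ count as light.

For a light layer $l\le L$, let $r$ be the next light layer. The heavy layers between them form a *block*, whose excess is
$$\Delta_l=\sum_{l<j<r}(\kappa_j-1).$$
An empty block has excess zero. We call $\kappa$ **admissible** if one of the following holds.

* **(A1)** Layer 1 is heavy and $\Delta_0<1$.
* **(A2)** Layer 1 is light, and for some $l\in\{1,\dots,L\}$ the layers $l-1$ and $l$ are both light and
$$\Delta_l<1\quad\text{or}\quad\kappa_{l+1}<3/2.$$

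We exclude the boundary cases. These are the vectors with some $\kappa_l=1$, and the inadmissible vectors that become admissible when the inequalities in (A1) and (A2) are made non-strict. They lie in finitely many hyperplanes.

The first two lemmas give consistency. For a nonrandom $Q$, set
$$R_n(Q)=\frac1n\,\mathbb E_{P_0}\mathcal L(Q)=\frac1n d_{\rm KL}(Q,\Pi)+\frac12\,\mathbb E_Q\int(\eta_\theta-\eta_0)^2dx.$$

**Lemma 4.1 (Testing without a sieve).** *Let $\widehat Q$ minimize $\mathcal L$ over a family $\mathcal Q$ to within $b_n$. For $0<\varepsilon<1$ and $c=3\varepsilon^4/8$,*
$$\mathbb E_{P_0}\widehat Q(\mathcal H_\varepsilon^c)\le e^{-cn}+\frac1c\Big(\inf_{\mathcal Q}R_n+\frac{b_n+\log2}{n}\Big).$$

**Lemma 4.2 (Accurate distributions of small KL cost).**

1. *If $\kappa$ is admissible, then $\inf_{\mathcal Q^{\rm MF}}R_n\to0$.*
2. *For every $\kappa$, the infimum of $R_n$ over all distributions tends to zero.*

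The next two lemmas give inconsistency. Put
$$\mathcal Q_n=\{q\in\mathcal Q^{\rm MF}:d_{\rm KL}(q,\Pi)\le n\log n\},\qquad D=n\log^2n,\qquad\rho_j=36\sqrt{D/K_j}.$$
For a fixed input $x$, the layer outputs form a Markov chain under $q$.

**Lemma 4.3 (Passage through a block).** *Let $a<r\le L$ be light layers enclosing a nonempty block, and put $\rho=\rho_{a+1}$ and $\bar\rho=\prod_{a<j<r}\rho_j$. For $q\in\mathcal Q_n$, the transition from $\bar h_a=v$ to $h_r$ is a mixture over a variable $\omega$ whose law does not depend on $v$.*

*Outside an event of probability $o(1)$, uniformly in $q$, the value of $\omega$ determines a function $\Phi(u)$ and the laws of Gaussian vectors $G_u$, indexed by unit vectors $u$, with the following properties.*

1. *Given $\omega$, the vector $h_r$ has the law of $\|v\|e^{\Phi(\hat v)}(G_{\hat v})_+$, padded with zeros in positions determined by $\omega$.*
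2. *The function $\Phi$ is $\rho$-Lipschitz, and $e^\Phi\ge\sqrt{K_{a+1}}/3$.*
3. *Each $G_u$ has at most $D$ coordinates, all with standard deviation at least $1/2$.*
4. *For all real $y,y'$ and unit vectors $u,u'$,*
$$d_{\rm TV}\big(e^yG_u,e^{y'}G_{u'}\big)\le10\sqrt D\,\big(|y-y'|+\bar\rho\,\|u-u'\|\big).\tag{3}$$

The two thresholds in the definition of admissibility come from
$$\sqrt D\,\bar\rho=n^{(1-\Delta_a)/2+o(1)},\qquad\sqrt D\,\rho^2=n^{3/2-\kappa_{a+1}+o(1)}.\tag{4}$$

**Lemma 4.4 (Separation from the truth).** *Let $\kappa$ be inadmissible and $\eta_0(x)=\sin(2^{L+2}\pi x_1)$. Then*
$$\liminf_{n\to\infty}\ \inf_{q\in\mathcal Q_n}\mathbb E_q\,d_{\rm H}^2(P_0,P_\theta)>0.$$
*If layer 1 is heavy, this holds for every continuous $\eta_0$ that is not a function of $\|x\|$ on $(0,1)^p$.*

**Theorem 4.5.** *Assume (2) and exclude the boundary cases.*

1. *If $\kappa$ is admissible, then $\Pi^*(\mathcal H_\varepsilon^c)\to0$ in probability for every continuous $\eta_0$ and every $\varepsilon>0$.*
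2. *If $\kappa$ is inadmissible and $\eta_0$ is as in Lemma 4.4, there is $\varepsilon>0$ such that $\Pi^*(\mathcal H_\varepsilon^c)\ge\varepsilon$ with probability tending to one.*
3. *In both cases, the exact posterior is consistent for every continuous $\eta_0$.*

**Proof of Theorem 4.5**

**Discussion.** The following picture guides the proofs of the lemmas. A heavy layer must stay close to its prior. It then transmits the norm of its input but shrinks differences of direction by about $\sqrt{n/K_l}$. The next light layer can resolve differences of about $n^{-1/2}$. Directions therefore survive a block when its excess is below one.

Otherwise the information has to travel in the norm, and there are two ways to put it there. The first layer of a block can perturb an almost constant norm by a relative amount $n/K_l$, which is detectable when $\kappa_l<3/2$. Alternatively, a light first layer can encode the approximate position of $x$ in the order of magnitude of its norm. Decoding that position takes two adjacent light layers.

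**Proof.** Parts 1 and 3 follow from Lemmas 4.1 and 4.2.

For part 2, let $q^0$ prune all of layer $L$ and otherwise equal the prior. Since $\lambda_L\to0$, its KL cost is eventually at most $2K_L$. Its output is the $N(0,1)$ output bias. Comparing $\Pi^*$ with $q^0$ and dropping the nonnegative residual sum of squares of $\Pi^*$ gives
$$d_{\rm KL}(\Pi^*,\Pi)\le2K_L+\frac12\sum_{i=1}^n(Y_i^2+1)+b_n=O_P(n).$$
Thus $\Pi^*\in\mathcal Q_n$ with probability tending to one. On that event, Lemma 4.4 gives $\mathbb E_{\Pi^*}d_{\rm H}^2\ge c$. Since $d_{\rm H}\le1$, it follows that $\Pi^*(d_{\rm H}^2\ge c/2)\ge c/2$. ∎

**Corollary 4.6.** *Suppose the layers listed below have a common exponent $\kappa>1$ and all other layers are light. The variational posterior is consistent for all continuous $\eta_0$ if $\kappa<\kappa^*$. It is inconsistent for some smooth $\eta_0$ if $\kappa>\kappa^*$.*

| Heavy layers | Depth | $\kappa^*$ |
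|---|---|---|
| Layer $1$ | $L\ge2$ | $2$ |
| Layer $2$ | $L=3$ | $2$ |
| Any one of $2,\dots,L-1$ | $L\ge4$ | $\infty$ |
| All of $2,\dots,L-1$ | $L\ge4$ | $3/2$ |
| All of $1,\dots,L-1$ | $L\ge2$ | $L/(L-1)$ |

*Moreover, if layers $1$, $L$ and one of $2,L-1$ are light, consistency holds whatever the other exponents are.*

**Remark (Choice of inclusion probabilities).** *For consistency it is enough to take $\lambda_l=1/k_l$ in these three layers. The other layers may be dense and of any polynomial width $n^{\kappa_l}$ with $\kappa_l>1$. In contrast, no sparsity in later layers can compensate for $\kappa_1>2$.*

## 5 Conclusion and Discussion

The amount of prior sparsity a layer needs depends on its position and on the other layers. Under (2) this dependence is a property of mean-field inference, since the exact posterior is consistent for every arrangement. The proof of Lemma 4.2 shows that it would suffice to let the mean weights of one node depend on the earlier layers.

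Theorem 4.5 concerns consistency and does not give optimal rates. It also leaves open the boundary cases and a heavy last hidden layer. For the latter, our comparison with $q^0$ no longer bounds the KL cost by $O(n)$. The proofs use the homogeneity of ReLU, the unit slab variance and the known noise variance, so other choices may lead to different thresholds.

## Appendix A: Proofs of theoretical results

### A.1 Definitions

A function on an interval is *V-shaped* if it is first nonincreasing and then nondecreasing; either part may be empty. A finite sequence has *$b$ monotone pieces* if its indices split into at most $b$ intervals on each of which it is monotone. Applying a V-shaped function to such a sequence gives one with $2b$ monotone pieces.

For a random function $Z$, write $\|Z\|_*^2=\int\mathbb E\|Z(x)\|^2dx$.

Fix a small $\delta>0$ with $\kappa_l<1-\delta$ for all light hidden layers, and put $s=\lceil n^{1-\delta}\rceil$. Our constructions modify the prior by the following operations.

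* **Keeping** at most $s$ nodes of a light layer sets $\gamma=1$ for them and $\gamma=0$ for the others. The KL cost is at most $s\log(1/\lambda_l)+2K_l=O(s\log n)$.
* **Switching on** a node sets its $\gamma$ to one, at cost $O(\log n)$.
* **Shifting** the slab mean of a node by $\mu$ costs $\gamma\|\mu\|^2/2$.
* **Pinning** a weight at $y$ gives it the law $N(y,n^{-B})$, at cost $y^2/2+O(\log n)$.

Pinned weights may be treated as exact. Indeed,
$$|\eta_\theta(x)-\eta_{\theta'}(x)|\le C\|\theta-\theta'\|(1+\|\theta\|+\|\theta'\|)^L,$$
and all moments of $\|\theta\|$ in our constructions are polynomial in $n$. For a large fixed $B$, the resulting error is $o(1)$ in $\|\cdot\|_*$.

### A.2 General Lemmas

The first lemma uses the familiar propagation of norms through Gaussian ReLU layers; see Hanin and Rolnick (2018).

**Lemma A.1 (Transport of a norm).** *Let $a<r\le L$ with $r$ light. In layers $a+1,\dots,r$, leave all slabs at the prior and keep $s$ nodes in each light layer. There is a deterministic $0<c_n\le C/s$ such that*
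$$c_n\sum_{j\le s}h_{rj}(x)=\|\bar h_a(x)\|(1+\zeta(x)),\qquad\mathbb E[\zeta(x)^4\mid\text{layers}\le a]\le Cs^{-2}.$$

*Proof.* Let $M_l=K_l$ for heavy layers and $M_l=s$ for light ones, so that eventually $M_l\ge s$. Given the earlier layers,
$$h_{lj}=\|\bar h_{l-1}\|z_{lj}(\xi_j)_+$$
with independent standard normal $\xi_j$. The sum $\sum_jz_{lj}(\xi_j)_+^2$ has mean $M_l/2$ and fourth central moment $O(M_l^2)$.

Use $|y-1|\le|y^2-1|$ for $y\ge0$, together with $0\le\|\bar h_l\|-\|h_l\|\le1\le\|\bar h_{l-1}\|$. This gives
$$\|\bar h_l\|=\sqrt{M_l/2}\,\|\bar h_{l-1}\|(1+\zeta_l),$$
where $\zeta_l$ has conditional fourth moment $O(s^{-2})$. Similarly,
$$\frac{\sqrt{2\pi}}s\sum_{j\le s}h_{rj}=\|\bar h_{r-1}\|(1+\zeta_r)$$
with the same bound. Multiply these at most $L$ identities and condition successively. ∎

The next proof adapts the idea of removing points by successive half-spaces, which underlies threshold decision lists (Anthony, 2004).

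**Lemma A.2 (Encoding in a norm).** *For every continuous $F$ on $[0,1]^p$ and $\varepsilon>0$, there are a finite ReLU layer $h$ and a finite sum $g(y)=\sum_ia_i(u_iy+v_i)_+$ such that*
$$\big\|g(\|\bar h\|)-F\big\|_{L^2}\le\varepsilon.$$

*Proof.* We first construct affine functions $f_1,\dots,f_J$ such that $i(x)=\min\{i:f_i(x)>0\}$ is defined on the cube and has level sets of arbitrarily small diameter.

Fix a small $b>0$ and start with $R=\sqrt p$. Suppose the points not yet covered lie in $\{\|x\|\le R\}$, where $R>3b$. Finitely many half-spaces $\{u^\top x>R-2b\}$ with $\|u\|=1$ cover the shell $\{R-b\le\|x\|\le R\}$. Append them to the list. A point of the ball in such a half-space satisfies $\|x-Ru\|^2\le4Rb$, so each new level set has diameter at most $4\sqrt{Rb}$. Continue with $R-b$. Once $R\le3b$, append the constant function $1$.

For small $b$, there is therefore a bounded continuous $g_0$ with
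$$|g_0(J+1-i(x))-F(x)|\le\varepsilon/2\qquad\text{for all }x.$$
Set $h_i(x)=(T^{J+1-i}f_i(x))_+$. For every $x$,
$$\log\|\bar h(x)\|/\log T\to J+1-i(x)\qquad\text{as }T\to\infty.$$
By dominated convergence, $g_0(\log\|\bar h\|/\log T)$ is within $3\varepsilon/4$ of $F$ in $L^2$ for some $T$. Finally, approximate $y\mapsto g_0(\log y/\log T)$ uniformly on $[1,\max\|\bar h\|]$ by a piecewise linear function. ∎

We also use two published results. Finite sums of ReLU units are uniformly dense in $C([0,1]^p)$ (Leshno et al., 1993). Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017, Theorem 1) states that a Gaussian vector $G\in\mathbb R^d$, with arbitrary means and coordinate standard deviations at least $\sigma$, satisfies
$$\mathbb P\big(0<\max_jG_j\le t\big)\le\frac t\sigma\big(\sqrt{2\log d}+2\big).\tag{5}$$

### A.3 Proofs of the lemmas and the corollary of Section 4

**Proof of Lemma 4.1**

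We combine a bounded test statistic, as in Schwartz (1965), with the usual variational change of measure (see Zhang and Gao, 2020). Let
$$T_n=\frac1n\sum_i\exp\{-(Y_i-\eta_0(X_i))^2/6\}.$$
A Gaussian integral and (1) give $\mathbb E_{P_\theta}T_n=\frac{\sqrt3}2(1-d_{\rm H}^2(P_0,P_\theta))$. Define $\mathcal B=\{T_n\ge\frac{\sqrt3}2(1-\varepsilon^2/2)\}$. Hoeffding's inequality gives
$$P_0^n(\mathcal B^c)\le e^{-cn},\qquad\sup_{\theta\in\mathcal H_\varepsilon^c}P_\theta^n(\mathcal B)\le e^{-cn}.$$
By the Donsker–Varadhan inequality,
$$cn\,1_{\mathcal B}\widehat Q(\mathcal H_\varepsilon^c)\le\mathcal L(\widehat Q)+\log\int\exp\{cn1_{\mathcal B}1_{\mathcal H_\varepsilon^c}(\theta)\}\frac{P_\theta^n}{P_0^n}\,d\Pi.$$
The integral has expectation at most $2$. Bound $\mathcal L(\widehat Q)$ by $\mathcal L(Q)+b_n$ for a fixed $Q\in\mathcal Q$, take expectations and apply Jensen's inequality. ∎

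**Proof of Lemma 4.2, part 1**

Fix $\varepsilon>0$ and put $F=\eta_0+\|\eta_0\|_\infty\ge0$. It suffices to construct $q$ with KL cost $O(s\log n)$ whose output is within $\varepsilon+o(1)$ of $F$ in $\|\cdot\|_*$. The constant $\|\eta_0\|_\infty$ is then removed through the output bias, which is always pinned. Weights leaving pruned nodes stay at the prior, since they multiply zero.

Under (A2), let $l$ be the layer in that condition. If $l=2$, then $l=1$ also qualifies, so we may assume $l=1$ or $l\ge3$. Under (A1), take $l=1$.

*Step 1: features in layer $l$.* We find a fixed vector $a\in\mathbb R^J$ and features $\phi(x)\in\mathbb R^J$ with
$$\sup_x\mathbb E\|\phi(x)\|^4\le C,\qquad\|a^\top\phi-F\|_*\le\varepsilon+o(1).\tag{6}$$
For any chosen $0<\tau\le\sqrt s$, the first $J$ nodes of layer $l$ will output $\tau\phi$. The other nodes of that layer are pruned if it is light and left at the prior if it is heavy.

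If $l=1$, take a finite ReLU approximation of $F$, switch on $J$ nodes and pin their weights. This costs $O(\tau^2+s\log n)$.

If $l\ge3$, keep and pin in layer 1 the nodes given by Lemma A.2. Apply Lemma A.1 from layer 1 to the light layer $l-1$, and write $\widetilde N=c_n\sum_{j\le s}h_{l-1,j}$. Set $\phi_i=(u_i\widetilde N+v_i)_+$. Producing $\tau\phi$ requires $J(s+1)$ pinned weights whose squares sum to $O(\tau^2)$. Since $g$ is Lipschitz, (6) follows from Lemma A.1.

If $l=L$, take $\tau=1$ and pin the output weights at $a$. Otherwise use Step 2 or Step 3.

*Step 2: a block with excess below one.* Suppose (A1) holds, or (A2) holds with $\Delta_l<1$. Let $r\le L$ be the first light layer after $l$, and take $\tau=t=\sqrt s$.

Switch on the first node of each layer $l+1,\dots,r$, and keep only that node in layer $r$. In layer $l+1$, shift its weights from the features by $ta$. In each later layer, shift its weight from the preceding first node by $t$. The shifts cost $O(s)$.

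Write $\mathcal E_j=\|t^{-(j-l+1)}h_{j1}-F\|_*$. The unshifted part of the preactivation in layer $j$ is conditionally $N(0,\|\bar h_{j-1}\|^2)$. Since $F\ge0$ and ReLU is 1-Lipschitz,
$$\mathcal E_{l+1}\le\varepsilon+o(1)+t^{-2}\|\bar h_l\|_*,\qquad\mathcal E_j\le\mathcal E_{j-1}+t^{-(j-l+1)}\|\bar h_{j-1}\|_*.$$
In the intervening heavy layers, $t^2\le K_j$ and $\|\bar h_j\|_*\le C\sqrt{K_j}\,\|\bar h_{j-1}\|_*$. Under (A2) we also have $\|\bar h_l\|_*\le Ct$. Hence
$$\mathcal E_r\le\varepsilon+o(1)+\frac Ct\prod_{l<j<r}\frac{\sqrt{K_j}}t\le\varepsilon+o(1)+n^{(\Delta_l-1+L\delta)/2+o(1)}.$$
Under (A1), $\|\bar h_1\|_*\le C\sqrt{K_1}$, and the last bound holds with $\Delta_0$ in place of $\Delta_l$. For small $\delta$, both cases give $\mathcal E_r\le\varepsilon+o(1)$.

If $r=L$, pin the output weight at $t^{-(r-l+1)}$. If $r<L$, note that $0\le\|\bar h_r\|-h_{r1}\le1$. Apply Lemma A.1 from $r$ to $L$, and pin the $s$ output weights at $c_nt^{-(r-l+1)}$.

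*Step 3: a block whose first exponent is below $3/2$.* In the remaining case, layer $l$ is light and $1<\kappa_{l+1}<3/2$. Put
$$K=K_{l+1},\qquad b=\sqrt{s/K},\qquad\tau=n^{-\delta}b.$$
For every node of layer $l+1$, shift the weights from the features by $ba$. The total cost is $Kb^2\|a\|^2/2=O(s)$.

Given the earlier layers, the outputs of layer $l+1$ are independent copies of $z(y+N\xi)_+$, where
$$y=b\tau\,a^\top\phi,\qquad N=(1+\tau^2\|\phi\|^2)^{1/2}.$$
Let $\psi(y,N)^2=\mathbb E(y+N\xi)_+^2$. For large $n$ we have $|y|\le N$. Thus $\psi\ge cN$, and the conditional variance of $\|h_{l+1}\|^2/K$ is at most $CN^4/K$. It follows that $\|h_{l+1}\|/\sqrt K$ is within $CN/\sqrt K$ of $\psi(y,N)$ in conditional $L^2$.

Next,
$$|\psi(y,N)-\psi(y,1)|\le N-1\le\tau^2\|\phi\|^2,\qquad\sqrt2\,\psi(y,1)=1+\sqrt{2/\pi}\,y+O(y^2).$$
The expansion holds for all real $y$, because $\psi(\cdot,1)$ is smooth near zero and globally Lipschitz. Apply Lemma A.1 from $l+1$ to $L$, and write $\widetilde N=c_n\sum_{j\le s}h_{Lj}$. By (6),
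$$\Big\|\sqrt{2/K}\,\widetilde N-1-\sqrt{2/\pi}\,b\tau\,a^\top\phi\Big\|_*\le C(\tau^2+s^{-1/2}).$$
Pin the output layer so that it computes
$$\frac{\sqrt{\pi/2}}{b\tau}\Big(\sqrt{2/K}\,\widetilde N-1\Big).$$
Its distance from $a^\top\phi$ is at most
$$C\Big(\frac\tau b+\frac1{b\tau\sqrt s}\Big)\le Cn^{-\delta}+n^{\kappa_{l+1}-3/2+5\delta/2+o(1)},$$
which tends to zero for small $\delta$. The same estimate gives $(b\tau)^{-2}=o(s)$, so the output layer costs $O(s\log n)$. ∎

**Proof of Lemma 4.2, part 2**

Let $F$ be as above and $w\sim N(0,I)$. There is a bounded function $\chi$ such that
$$F_1(x)=\mathbb E[\chi(w)(w^\top\bar x)_+]$$
is uniformly within $\varepsilon$ of $F$. Indeed, each ReLU unit is approximated by taking $\chi$ to be a normalized indicator of a small ball.

In layers $1,\dots,L-1$, leave the slabs at the prior and keep $s$ nodes in each light layer. With $M_l$ as in Lemma A.1, define
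$$a_{1j}=z_{1j}\chi(w_{1j})/M_1,\qquad a_{lj}=2w_{lj}^\top(0,a_{l-1})/M_l,\qquad S_l(x)=a_l^\top h_l(x).$$
Put $\Gamma_l=\prod_{j\le l}\sqrt{M_j}$. Successive conditioning gives
$$\mathbb E\|a_l\|^4\le C\Gamma_l^{-4},\qquad\mathbb E\|\bar h_l(x)\|^4\le C\Gamma_l^4.$$
The variable $S_1$ has mean $F_1$ and variance $O(1/s)$. For $l\ge2$, the identity $\mathbb E[(w^\top a)(w^\top v)_+]=a^\top v/2$ shows that $S_l$ has conditional mean $S_{l-1}$. Its conditional variance is at most $C\|a_{l-1}\|^2\|\bar h_{l-1}\|^2/M_l$. Therefore $\|S_{L-1}-F_1\|_*\to0$.

Keep one node in layer $L$. Given the earlier weights, let its weights have law
$$N\big(\sqrt s\,\Gamma_{L-1}(0,a_{L-1}),I\big).$$
By the chain rule for KL divergence, this shift costs $O(s)$. Pin its output weight at $1/(\sqrt s\,\Gamma_{L-1})$. The output is then $(S_{L-1}+Z)_+$ with $\|Z\|_*=O(s^{-1/2})$, which is within $\varepsilon+o(1)$ of $F$. The total cost is $O(s\log n)$. ∎

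**Proof of Lemma 4.3**

*Step 1: consequences of the KL bound.* Fix a layer and suppress its index. Put $d_j^2=\|\mu_j\|^2+\|\sigma_j-\mathbf1\|^2$ and $M=\sum_j\gamma_j$. We have $\sigma^2-1-2\log\sigma\ge(\sigma-1)^2$, and the Bernoulli divergence is at least $(\sqrt{\gamma_j}-\sqrt\lambda)^2$. Hence
$$\sum_j\gamma_jd_j^2\le2n\log n,\qquad(\sqrt M-\sqrt K)^2\le n\log n.\tag{7}$$
For a unit input $u$, the preactivation of a node that is present has mean $\alpha_j(u)=\mu_j^\top u$ and standard deviation $\beta_j(u)=\|\sigma_j\odot u\|$, where $\odot$ is the coordinatewise product. These satisfy
$$\alpha_j(u)^2+(\beta_j(u)-1)^2\le d_j^2,\tag{8}$$
$$|\alpha_j(u)-\alpha_j(u')|^2+|\beta_j(u)-\beta_j(u')|^2\le25d_j^2\|u-u'\|^2.\tag{9}$$

Only the $\beta_j$ term in (9) needs an argument. Let $m=\|\sigma_j-\mathbf1\|_\infty$. If $m\ge1/2$, then $\beta_j$ is Lipschitz with constant $\|\sigma_j\|_\infty\le3m$. If $m<1/2$, then $\beta_j(u)+\beta_j(u')\ge1$ and
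$$|\beta_j(u)^2-\beta_j(u')^2|=\Big|\sum_i(\sigma_{ji}^2-1)(u_i^2-u_i'^2)\Big|\le5m\|u-u'\|.$$

*Step 2: one heavy layer.* Draw the indicators $z_j$ and independent standard normal variables $\xi_j$. With $u_0$ the bias coordinate of $u$, define
$$T(u)=\Big(u_0,\big(z_j(\alpha_j(u)+\beta_j(u)\xi_j)_+\big)_j\Big),\qquad T^0=\big(0,(z_j(\xi_j)_+)_j\big).$$
For each input $v$ with $v_0=1$, the vector $\|v\|T(\hat v)$ has exactly the law of the next $\bar h$.

By (7), $M/K\to1$. Also, $\|T^0\|^2$ has mean $M/2$ and variance at most $3M/2$. Markov's inequality, Chebyshev's inequality and a union bound show that, with probability $1-o(1)$,
$$\sum_jz_j(1+\xi_j^2)d_j^2\le D,\qquad\|T^0\|^2\ge K/4,\qquad\max_j|\xi_j|\le\log n.$$
On this event, (8) and (9) give, simultaneously for all unit $u,u'$,
$$\|T(u)-T^0\|\le\sqrt{1+D},\qquad\|T(u)\|\ge\sqrt K/3,\qquad\|T(u)-T(u')\|\le6\sqrt D\,\|u-u'\|.$$
Recall that $\|\hat v-\hat v'\|\le2\|v-v'\|/\|v\|$. In layer $l$, the map $U_l=T/\|T\|$ is therefore $\rho_l$-Lipschitz, and $\log\|T\|$ is $(\rho_l/2)$-Lipschitz. Moreover,
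$$U_l(u)=u^{(1)}+u^{(2)},\qquad\|u^{(1)}\|_\infty\le3\log n/\sqrt{K_l},\qquad\|u^{(2)}\|\le\rho_l,\tag{10}$$
where $u^{(1)}=T^0/\|T(u)\|$.

*Step 3: the block.* Let $\omega$ consist of these variables for all layers of the block, together with the indicators of layer $r$. Let $U=U_{r-1}\circ\dots\circ U_{a+1}$, and let $\Phi(u)$ be the sum of the values $\log\|T\|$ along this composition. Then
$$\bar h_{r-1}=\|v\|e^{\Phi(\hat v)}U(\hat v).$$
The map $U$ is $\bar\rho$-Lipschitz. The Lipschitz constant of $\Phi$ is at most $(1+o(1))\rho/2$, and $e^\Phi\ge\sqrt{K_{a+1}}/3$. This proves property 2.

*Step 4: the light layer.* From now on, node parameters refer to layer $r$. By (7) and Markov's inequality,
$$\sum_jz_j(1+d_j^2)\le D$$
with probability $1-o(1)$. Let $G_u$ have independent coordinates with means $\alpha_j(U(u))$ and standard deviations $\beta_j(U(u))$, indexed by the nodes with $z_j=1$. Property 1 holds by construction.

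For these nodes, (10) gives
$$\beta_j(U(u))\ge1-\|(\mathbf1-\sigma_j)_+\odot U(u)\|\ge1-\frac{3\sqrt D\log n}{\sqrt{K_{r-1}}}-\rho_{r-1}\ge\frac12.$$
This proves property 3.

The formula for the Hellinger affinity of two normal laws implies
$$d_{\rm H}^2\big(N(\alpha,\beta^2),N(\alpha',\beta'^2)\big)\le\frac{(\alpha-\alpha')^2+(\beta-\beta')^2}{\beta^2+\beta'^2}.$$
Squared Hellinger distance is subadditive over products. Using (8), (9) and $(e^y-e^{y'})^2\le(y-y')^2(e^{2y}+e^{2y'})$, we obtain
$$d_{\rm H}^2(G_u,G_{u'})\le50D\bar\rho^2\|u-u'\|^2,\qquad d_{\rm H}^2(e^yG_u,e^{y'}G_u)\le4D(y-y')^2.$$
Property 4 follows from $d_{\rm TV}\le\sqrt2\,d_{\rm H}$. ∎

**Proof of Lemma 4.4**

By (1), $\mathbb E_qd_{\rm H}^2$ depends only on the law of $\eta_\theta(x)$ at each single input. We may therefore couple the chains at different inputs in any way that preserves their transition laws. All estimates below are uniform over $q\in\mathcal Q_n$.

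*Part 1: layer 1 is heavy.* Here $\Delta_0>1$. Apply Lemma 4.3 with $a=0$, using the same $\omega$ for all inputs, and fix $\omega$ outside the exceptional event. Put
$$\Lambda(x)=\log\|\bar x\|+\Phi(\bar x/\|\bar x\|),\qquad\mathcal R(x)=\mathbb E\big[\ell(\eta_\theta(x)-\eta_0(x))\mid\omega\big].$$
If $\Lambda(x)=\Lambda(x')$, then (3) and (4) show that the conditional laws of $h_r$ at $x$ and $x'$ are within $o(1)$ in total variation. The later layers cannot increase this distance. If also $|\eta_0(x)-\eta_0(x')|\ge c_0$, then
$$\mathcal R(x)+\mathcal R(x')\ge(1-o(1))\,\ell(c_0/2).\tag{11}$$

Choose two points of the open cube with the same norm $t_0$ and different values of $\eta_0$. Let $O$ be an orthogonal map taking the first to the second. By continuity, there are a spherical cap $S$ and constants $b,c_0>0$ with the following property. For $u\in S$ and $t,t'\in[t_0-2b,t_0+2b]$, the points $tu$ and $t'Ou$ lie in the open cube and their values of $\eta_0$ differ by at least $c_0$.

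The second term of $\Lambda$ is $2\rho$-Lipschitz, and $\rho\to0$. On this interval, the functions $t\mapsto\Lambda(tu)$ and $t\mapsto\Lambda(tOu)$ therefore differ by $o(1)$ and have difference quotients between two positive constants. For each $t\in[t_0-b,t_0+b]$, there is thus a unique $t'$ in the larger interval with $\Lambda(t'Ou)=\Lambda(tu)$. The map $t\mapsto t'$ is bi-Lipschitz, with constants independent of $n$, $u$ and $\omega$.

Integrating (11) over $t$ and $u$ in polar coordinates gives $\int\mathcal R(x)\,dx\ge c$. Averaging over $\omega$ proves the claim. Since $p\ge2$, the sine function in the lemma is covered by this argument.

*Part 2: layer 1 is light.* Put $m=2^{L+2}$. Fix $x$ with $x_1\in[1/(6m),5/(6m)]$, and obtain $x^{(i)}$ by adding $(i-1)/m$ to its first coordinate, for $1\le i\le m$. The values $\eta_0(x^{(i)})$ alternate in sign and have absolute value at least $1/2$.

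We couple the $m$ chains in stages, each ending at a light layer $r$. We claim that after $j$ stages, with probability $1-o(1)$,
$$h_r(x^{(i)})=H_0+t_iH\qquad(1\le i\le m),\tag{12}$$
where $H_0,H$ are common random vectors and $(t_i)$ has $2^j$ monotone pieces. For $j\ge1$ we claim in addition that
$$H_0=0,\qquad t_i>0,\qquad\text{and either }H=0\text{ or }\min_it_i\|H\|\ge\sqrt D.\tag{13}$$
Statement (12) holds at $r=j=0$. Whenever the coupling fails, the chains continue independently. For $r<L$, there are two kinds of stage.

*(a) Layer $r+1$ is light.* Inadmissibility gives $\Delta_{r+1}>1$ and $\kappa_{r+2}>3/2$, so a nonempty block follows. Use the same weights in layer $r+1$ for all chains. Their states become $v(t_i)$, where
$$v(t)=\big(1,(a+tb)_+\big)$$
for common vectors $a,b$. Apply Lemma 4.3 to the block with a common $\omega$, and set $\Lambda(t)=\log\|v(t)\|+\Phi(\hat v(t))$.

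We show that $\Lambda$ is almost V-shaped on $I=[\min t_i,\max t_i]$. The function $V=\|v\|^2$ is convex and continuously differentiable. Let $t_*$ minimize it on $I$, and let $t$ lie between $t_*$ and $t'\in I$. The coordinatewise inequality $y_+(y'_+-y_+)\ge y_+(y'-y)$ gives
$$\langle v(t),v(t')-v(t)\rangle\ge\tfrac12V'(t)(t'-t)\ge0.$$
Thus $\langle\hat v(t),\hat v(t')\rangle\ge\|v(t)\|/\|v(t')\|$. With $d=\|\hat v(t)-\hat v(t')\|$, it follows that
$$\log\frac{\|v(t')\|}{\|v(t)\|}\ge1-\langle\hat v(t),\hat v(t')\rangle=\frac{d^2}2.$$
Since $\Phi$ is $\rho$-Lipschitz,
$$\Lambda(t')-\Lambda(t)\ge d^2/2-\rho d\ge-\rho^2/2.$$
Let $\widetilde\Lambda(t)$ be the maximum of $\Lambda$ between $t_*$ and $t$. It is V-shaped, and $0\le\widetilde\Lambda-\Lambda\le\rho^2/2$. By (3) and (4),
$$d_{\rm TV}\big(e^{\Lambda(t_i)}G_{\hat v(t_i)},\,e^{\widetilde\Lambda(t_i)}G_{\hat v(t_1)}\big)\le10\sqrt D\,(\rho^2/2+2\bar\rho)\to0.\tag{14}$$

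*(b) Layer $r+1$ is heavy.* This is not the first stage, so (13) holds. Put $v(t)=(1,tH)$, apply Lemma 4.3 to the block following $r$, and define $\Lambda$ as before. Then
$$\|\hat v(t_i)-\hat v(t_1)\|\le4/\sqrt D.$$
This is trivial if $H=0$. Otherwise each $\hat v(t_i)$ is within $2/\sqrt D$ of $(0,\hat H)$.

The function $\widetilde\Lambda(t)=\log\|v(t)\|+\Phi(\hat v(t_1))$ is V-shaped. By (3), the left side of (14) is at most $40(\rho+\bar\rho)$, which tends to zero for every block.

*Completing a stage.* In either case, draw one vector $G$ with the law of $G_{\hat v(t_1)}$. By maximal coupling, each chain can be given its correct conditional law at the next light layer while equalling $e^{\widetilde\Lambda(t_i)}G_+$, padded with zeros, with probability $1-o(1)$. Since $m$ is fixed, these equalities hold simultaneously with probability $1-o(1)$.

This proves (12) with the new values $t_i'=e^{\widetilde\Lambda(t_i)}$ and $H'=G_+$. The number of monotone pieces has at most doubled.

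By (5) and property 3 of Lemma 4.3, with probability $1-o(1)$ either $H'=0$ or $\|H'\|\ge1/\log n$. By property 2, $t_i'\ge\sqrt K/3$, where $K$ belongs to the first layer of the block. That layer is heavy, so eventually $\sqrt K/(3\log n)\ge\sqrt D$. This proves (13).

*The output.* We reach layer $L$ after at most $L$ stages. Use the same output weights for all chains. By (12), the $m$ outputs are an affine function of $t_i$, so they have $2^L$ monotone pieces.

If every output had error less than $1/2$, their signs would alternate. Each monotone piece would then contain at most two indices, contradicting $m=2^{L+2}$. Hence
$$\sum_{i=1}^m\mathbb E_q\,\ell\big(\eta_\theta(x^{(i)})-\eta_0(x^{(i)})\big)\ge(1-o(1))\,\ell(1/2).$$
The allowed points $x$ form a slab of volume $2/(3m)$ whose $m$ translates are disjoint. Integration gives
$$\mathbb E_qd_{\rm H}^2(P_0,P_\theta)\ge(1-o(1))\frac{2\,\ell(1/2)}{3m}.\qquad∎$$

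**Proof of Corollary 4.6**

The first and last rows follow from (A1), with $\Delta_0=\kappa-1$ and $\Delta_0=(L-1)(\kappa-1)$ respectively.

In the second and fourth rows, the only candidate in (A2) is $l=1$. The condition is then
$$\kappa<\max\{3/2,\,(L-1)/(L-2)\}.$$
The right side equals $2$ for $L=3$ and $3/2$ for $L\ge4$.

If layers 1 and 2 are light, (A2) holds with $l=1$. If layers $1$, $L-1$ and $L$ are light, it holds with $l=L$. This proves the last assertion. It also gives the third row, because layers $2$ and $L-1$ are distinct when $L\ge4$. ∎
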